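\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\poly}{\kappa^{O(1)}}

\title{Output Feedback for Deep Structured State-space Models via Pole and Zero Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a separation principle for deep Structured State-space Models (SSMs): cascades of any number of controllable and observable linear layers, joined by known bi-Lipschitz maps between spaces of equal dimension. Let $\rho_\star$ be the largest modulus shared by a pole of one layer and a zero of another, with $\rho_\star=0$ if there is none. Suppose that $\rho_\star<\rho<1$. However large the bi-Lipschitz constant $\kappa$ is, a dynamic state feedback and an observer, designed independently, track every feasible trajectory globally at rate $\rho$, with input-to-state stability. Both are globally Lipschitz. For fixed layers and rate, their memory and reference preview are $O(\log\kappa)$ steps, and the closed-loop gains are polynomial in $\kappa$. If $\rho_\star=0$, the undisturbed error vanishes after $O(\log\kappa)$ steps, and this order is optimal. Conversely, if the inner signals have dimension at least two and the critical pole and zero have nondegenerate directions, there are nonlinearities and a reference for which no controller attains a rate below $\rho_\star$.
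\end{abstract}

\section{Introduction}

A model identified from data is useful for control only if a controller can be designed for it. Structured State-space Models (SSMs) are attractive in this respect, because all their memory lies in linear recurrent units \cite{orvieto}. The nonlinearities, called \emph{scaffoldings}, are static.

Zakwan, Gupta, Karimi, Balta and Ferrari-Trecate \cite{zakwan} used this structure for a single layer with bi-Lipschitz scaffoldings. They proposed one Linear Matrix Inequality (LMI) for a state feedback and another for an observer. Their separation principle asserts exponential stability of the combined loop when both are feasible. This leaves two restrictions. For an unstable layer, the LMIs can fail once the bi-Lipschitz bounds are far apart. Moreover, the SSMs used in practice have many layers \cite{bonassi}.

With one layer, the first restriction is removed by the standard device of inverting the two scaffoldings. With several layers this device fails, because the inner signals can be neither measured nor assigned. Depth also creates a new obstruction. In a linear cascade, a zero can hide a pole only if the two coincide. A bi-Lipschitz map preserves the growth rate of a signal but can change its frequency, so a zero can hide a pole that merely has the same \emph{modulus}. We show that there is no other obstruction.

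{\bf Related work: }
Separation principles based on contraction appear in \cite{manchester,zakwan}. The recent one of Gokhale, Proskurnikov, Kawano and Bullo \cite{gokhale} covers general plants. It takes a contracting state feedback and a contracting observer as hypotheses, and supplies them for recurrent networks when certain LMIs are feasible. Our main task is to prove that suitable components exist. The argument that joins them is the usual cascade argument, as in those papers. Deep SSMs with prescribed gain \cite{l2ru} and deep models that are stably invertible by construction \cite{bilipren} have also been developed. Here the layers may be unstable and nonminimum phase.

Cancellation in linear cascades is classical \cite{chen}. For two linear blocks joined by a monomial, Ne\v{s}i\'c gave exact observability and controllability tests \cite{nesic98,nesic99}, and dead-beat stabilisation of Wiener--Hammerstein models is treated in \cite{nesicbastin}. Two blocks joined by a saturation are studied in \cite{sandwich}. These are the closest structural results that we know of. They concern particular nonlinearities, whereas we allow every depth and every bi-Lipschitz bijection.

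Three ingredients are borrowed. We invert layers noncausally, as in stable inversion \cite{devasia}. We turn finite plans into feedback in the manner of nonlinear system level synthesis \cite{ho}. Our observer solves equations over a moving window, as in \cite{moraal}. The new step is Lemma~\ref{lem:key}, which orients the links between layers in a time-varying way so that the link equations become a contraction.

For minimal layers and known, square, $\kappa$-bi-Lipschitz scaffoldings, the contributions are as follows. The number $\rho_\star$ is given in Definition~\ref{def:res}.
\begin{itemize}
\item A separation principle holds at every depth and every rate $\rho\in(\rho_\star,1)$, with no feasibility hypothesis and no bound on $\kappa$ (Theorem~\ref{thm:sep}). A single layer always has $\rho_\star=0$.
\item The gains are polynomial in $\kappa$. If $\rho_\star=0$, the undisturbed loop settles in $O(\log\kappa)$ steps. An example shows that a power of $\kappa$ and a logarithmic time are both needed.
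\item The bound $\rho_\star$ is optimal over all controllers if the inner widths are at least two and a resonance of that modulus is regular (Theorem~\ref{thm:conv}).
\end{itemize}
In exchange, our feedback is dynamic and evaluates the inverse scaffoldings, whereas the feedback in \cite{zakwan} is a constant gain.

Section~\ref{sec:pre} defines the model and its resonances. Section~\ref{sec:main} develops the controller, the observer, the separation principle and its converse. Section~\ref{sec:ex} gives three examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\emph{Notations:}
The Euclidean norm and its induced norm are written $|\cdot|$. For a sequence $a$, put
\[
\|a\|_\rho=\sum_{k\ge0}\rho^{-k}|a_k|\in[0,\infty].
\]
A map $\Sc:\R^m\to\R^m$ is $\kappa$-bi-Lipschitz if
\[
\kappa^{-1}|a-b|\le|\Sc(a)-\Sc(b)|\le\kappa|a-b|\qquad\forall a,b.
\]
Its image is closed, and is open by invariance of domain, so it is a bijection. No differentiability is assumed. We always take $\kappa\ge2$. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on the layer matrices and the chosen rates. They do not depend on $\kappa$, the scaffoldings or the reference. We write $a_k\asymp b_k$ if the ratio lies between two positive constants.

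\subsection{Deep Structured State-space Models}

An SSM of depth $L\ge1$ consists of the linear layers
\begin{equation}\label{eq:layer}
x^i_{k+1}=A_ix^i_k+B_iv^i_k,\qquad w^i_k=C_ix^i_k+D_iv^i_k,
\end{equation}
for $1\le i\le L$, and the links
\begin{equation}\label{eq:link}
v^1_k=\Sc_0(u_k),\quad v^{i+1}_k=\Sc_i(w^i_k),\quad y_k=\Sc_L(w^L_k),
\end{equation}
for $1\le i<L$. Here $x^i_k\in\R^{n_i}$ with $n_i\ge1$, $v^i_k\in\R^{m_{i-1}}$ and $w^i_k\in\R^{m_i}$.

\emph{Standing assumptions:} every $(A_i,B_i)$ is controllable, every $(A_i,C_i)$ is observable, and every $\Sc_i:\R^{m_i}\to\R^{m_i}$ is known and $\kappa$-bi-Lipschitz. The widths $m_i$ may differ, and the $D_i$ are arbitrary. For $L=1$ this is the model in the synthesis theorems of \cite{zakwan}.

Let $x=(x^1,\dots,x^L)\in\R^n$. With a disturbance $\xi$ and a measurement noise $\eta$ added, the model reads
\begin{equation}\label{eq:plant}
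x_{k+1}=f(x_k,u_k)+\xi_k,\qquad y_k=h(x_k,u_k)+\eta_k,
\end{equation}
where $f$ and $h$ are $\poly$-Lipschitz. A \emph{reference} is any sequence with $x^\star_{k+1}=f(x^\star_k,u^\star_k)$ for $k\ge0$.

An \emph{uncoupled trajectory} $\tau$ is a family $\tau^i_k=(x^i_k,v^i_k,w^i_k)$ that satisfies \eqref{eq:layer} but need not satisfy \eqref{eq:link}. A \emph{link sample} is a pair $\alpha=(i,k)$ with $1\le i<L$ and $k\ge0$. Its two \emph{ends} are $w^i_k$ and $v^{i+1}_k$.

\subsection{Resonances and Duality}

The poles of layer $i$ are the eigenvalues of $A_i$. A number $\zeta\in\mathbb C$ is a \emph{row zero} (respectively, a \emph{column zero}) of the layer if the rows (respectively, the columns) of
\[
R_i(\zeta)=\begin{bmatrix}\zeta I-A_i&-B_i\\ C_i&D_i\end{bmatrix}
\]
are linearly dependent. Each of the two sets is finite or equal to $\mathbb C$. For a square layer with invertible transfer matrix, both are the usual set of transmission zeros.

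\begin{defn}\label{def:res}
A \emph{control resonance} is a pole of one layer together with a row zero, of the same modulus, of an earlier layer. An \emph{observation resonance} is a pole of one layer together with a column zero, of the same modulus, of a later layer. Let $\rho_c$ and $\rho_o$ be the largest moduli of resonances of the two kinds, each equal to $0$ if there is none. Put $\rho_\star=\max\{\rho_c,\rho_o\}$.
\end{defn}

If all widths are equal, then $\rho_\star=0$ for almost all layer matrices. Indeed, a layer with invertible $D_i$ has finitely many zeros, and almost no matrix has an eigenvalue of a given modulus.

The \emph{dual cascade} consists of the layers
\[
\tilde x^i_{t+1}=A_i^\T\tilde x^i_t+C_i^\T\tilde v^i_t,\qquad
\tilde w^i_t=B_i^\T\tilde x^i_t+D_i^\T\tilde v^i_t
\]
in the order $L,\dots,1$. Its link sample $(i,t)$ has ends $\tilde w^{i+1}_t$ and $\tilde v^i_t$. Duality preserves minimality and exchanges row zeros with column zeros, so it exchanges the two kinds of resonance. For uncoupled trajectories of the two cascades and any times $t,k$, substitution gives
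\begin{equation}\label{eq:green}
\tilde x_t^\T x_{k+1}-\tilde x_{t+1}^\T x_k
=\sum_{i=1}^L\big((\tilde w^i_t)^\T v^i_k-(\tilde v^i_t)^\T w^i_k\big).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Controllability \& Observability of Deep SSMs}

A layer can be solved for its output at any growth rate that avoids its pole moduli. It can be solved for its input at any rate that avoids its row-zero moduli. We lower the rate slowly, and at each time we solve the layers outwards from a moving position in the cascade. The resulting lemma is purely linear and involves the scaffoldings only through $\kappa$.

\begin{lem}[Weak coupling]\label{lem:key}
Let $\sigma>\rho_c$ and $\kappa\ge2$. One can declare some link samples \emph{active}, give each active sample $\alpha$ a weight $\omega_\alpha>0$, and name one of its ends the \emph{source} and the other the \emph{target}, so that the following holds.

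There is a linear map from initial states $x_0$ and finitely supported families $d=(d_\alpha)$, indexed by the active samples, to uncoupled trajectories $\tau$. Write $b_\alpha$ for the source end of $\alpha$ in $\tau$, and $|d|_\omega=\sup_\alpha|d_\alpha|/\omega_\alpha$. Then:
\begin{enumerate}
\item[(a)] $\tau$ starts at $x_0$, the target of each active $\alpha$ equals $d_\alpha$, and both ends of each inactive sample vanish;
\item[(b)] $|b|_\omega\le(|x_0|+|d|_\omega)/(2\kappa)$;
\item[(c)] $|\tau_k|\le\poly\sigma^k(|x_0|+|d|_\omega)$ for all $k\ge0$;
\item[(d)] if $\rho_c=0$, then $\tau_k=0$ for all $k\ge k_\star$, where $k_\star=O(\log\kappa)$ does not depend on $(x_0,d)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $P_i$ and $Z_i$ be the sets of moduli of the poles and of the row zeros of layer $i$. Both are closed. If $\rho_c=0$, first decrease $\sigma$ below every nonzero element of every $P_i$ and of every finite $Z_i$. This only strengthens (c).

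\emph{Step 1: a path.}
Call $(p,r)\in[\frac12,L]\times(0,\infty)$ admissible if
\[
r\notin P_i\ \text{ for all } i>p,\qquad r\notin Z_i\ \text{ for all } i<p.
\]
For fixed $r$, the admissible $p$ form the closed interval from $\max\{i:r\in P_i\}$ to $\min\{i:r\in Z_i\}$, where $\max\emptyset=\frac12$ and $\min\emptyset=L$. For $r>\rho_c$ this interval is nonempty, by Definition~\ref{def:res}, and its right end is an integer. For fixed $p$, the admissible $r$ form an open set.

Take $\bar r$ larger than $\sigma$ and all pole moduli. By compactness, $[\sigma,\bar r]$ splits into finitely many closed intervals, each admissible for a single integer $p$. Changing $p$ and $r$ alternately, we obtain a continuous, piecewise linear, admissible path $(p(s),r(s))$, $s\ge0$. It starts at $(\frac12,\bar r)$, keeps $r$ in $[\sigma,\bar r]$, and equals $(\ell,\sigma)$ for all $s\ge s_1$, where $\ell$ is an integer. Parametrise it so that $p$ is $1$-Lipschitz.

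The \emph{phases} of layer $i$ are the connected components of $\{s:|p(s)-i|\ge\frac13\}$. They are finitely many disjoint closed intervals. A phase is \emph{forward} if $p<i$ on it and \emph{backward} otherwise. The first phase contains $0$ and is forward.

On a phase, $r$ ranges over an interval $[r_-,r_+]$. This interval misses $P_i$ if the phase is forward and misses $Z_i$ if it is backward. Fix $\gamma>0$ so that the same is true of
\begin{equation}\label{eq:annulus}
[e^{-2\gamma}r_-,\,e^{2\gamma}r_+]
\end{equation}
for every phase of every layer.

Let $T\ge1$ be a time scale, to be chosen in Step 3. Put $p_k=p(k/T)$ and $r_k=r(k/T)$, and say that $k$ lies in a phase if $k/T$ does. Discard phases that contain no such $k$. Define
\[
\omega^i_k=r_0r_1\cdots r_{k-1}\,\exp(\gamma T|p_k-i|).
\]
Then $\omega^i_0\ge1$ and
\begin{equation}\label{eq:ratio}
e^{-\gamma}r_k\le\omega^i_{k+1}/\omega^i_k\le e^{\gamma}r_k.
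\end{equation}

\emph{Step 2: one layer.}
Prescribe $v^i_t$ in the forward phases and $w^i_t$ in the backward phases. Denote the prescribed values by $\beta_t$, and let finitely many be nonzero. We claim that, once $T$ exceeds a constant, layer $i$ has a trajectory that starts at $x^i_0$, takes these values, depends linearly on $(x^i_0,\beta)$, and satisfies
\begin{equation}\label{eq:layerbound}
|\tau^i_k|\le c_1\,\omega^i_k\Big(|x^i_0|+\sup_t|\beta_t|/\omega^i_t\Big)
\end{equation}
for all $k\ge0$, with $c_1$ independent of $T$.

Fix a phase, and consider the closed annulus of those $z$ whose modulus lies in \eqref{eq:annulus}. We choose real rational matrices $X,V,W$, without poles on this annulus, such that
\[
zX=A_iX+B_iV,\qquad W=C_iX+D_iV.
\]
In a forward phase take $V=I$ and $X=(zI-A_i)^{-1}B_i$. In a backward phase, $R_i(z)$ has full row rank on the annulus. Its Smith form then provides a real rational right inverse whose finite poles are row zeros. Apply this inverse to $[\,0\ \ I\,]^\T$ to obtain $X$ and $V$ with $W=I$.

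Expand the stacked matrix $(X,V,W)$ on the annulus as $\sum_{k\in\Z}g_kz^{-k}$. The $g_k$ are real. Cauchy's estimate gives $|g_k|\le c\varrho^k$ for all $k\in\Z$ and all $\varrho$ in \eqref{eq:annulus}. For $k,t$ in the phase, use the smallest $\varrho$ if $k\ge t$ and the largest if $k<t$. With \eqref{eq:ratio}, this gives
\[
|g_{k-t}|\le c\,e^{-\gamma|k-t|}\,\omega^i_k/\omega^i_t.
\]
On the phase, set $\tau^i_k=\sum_tg_{k-t}\beta_t$, where $t$ runs over the phase. This satisfies \eqref{eq:layer}, takes the prescribed values, and obeys \eqref{eq:layerbound}.

For the first phase, the annulus contains the circle $|z|=\bar r$, so all poles lie inside its inner circle. The expansion of $X$ is therefore strictly causal, and the sum has zero initial state. Add the free response $(A_i^kx^i_0,\,0,\,C_iA_i^kx^i_0)$. On this phase its norm is at most $c(e^{-2\gamma}r_-)^k|x^i_0|\le c\,\omega^i_k|x^i_0|$.

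It remains to join the phases. Once $T$ exceeds a constant, at least $2n$ time steps separate consecutive phases. By controllability, fixed linear rules steer the state to zero in the first $n$ of these steps, and from zero to the initial state of the next phase in the last $n$. The layer rests in between. After a bounded last phase, steer to zero and rest forever. By \eqref{eq:ratio}, the weights change by a bounded factor over $n$ steps. Hence \eqref{eq:layerbound} holds at all times.

\emph{Step 3: the links.}
Classify the sample $(i,k)$ as follows.
\begin{itemize}
\item If $p_k<i+\frac13$, it is active, with source $w^i_k$ and target $v^{i+1}_k$.
\item If $p_k>i+\frac23$, it is active, with source $v^{i+1}_k$ and target $w^i_k$.
\item Otherwise it is inactive.
\end{itemize}
The signals prescribed in Step 2 are exactly the targets, both ends of the inactive samples, and the $v^1_k$ with $p_k\le\frac23$. Give the targets the values $d_\alpha$ and the others the value zero. This defines $\tau$ and proves (a).

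Let $\omega_\alpha$ be the weight, at time $k$, of the layer that contains the target. That layer is at least $\frac13$ farther from $p_k$ than the layer that contains the source. Hence \eqref{eq:layerbound} gives
\[
|b_\alpha|\le c_1e^{-\gamma T/3}\,\omega_\alpha\,(|x_0|+|d|_\omega).
\]
Choose $T=O(\log\kappa)$, large enough for Step 2, with $c_1e^{-\gamma T/3}\le1/(2\kappa)$. This proves (b). Part (c) follows from \eqref{eq:layerbound} and
\[
\omega^i_k\le e^{\gamma TL}(\bar r/\sigma)^{s_1T+1}\sigma^k\le\poly\sigma^k.
\]

\emph{Step 4: finite support.}
Let $\rho_c=0$ and $k_0=\lceil s_1T\rceil+n$. Layer $\ell$ rests from time $k_0$ on. Every other layer has an unbounded last phase, whose annulus contains the circle $|z|=\sigma$. By the choice of $\sigma$, the corresponding $(X,V,W)$ has no pole in $0<|z|\le\sigma$. Hence $g_k=0$ for $k>n_0$, for some constant $n_0$. If this phase is also the first, then $A_i$ is nilpotent, and the free response vanishes from time $n$ on.

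From time $k_0$ on, the source of each link lies in the layer nearer to $\ell$. If that layer is at distance $j$ from $\ell$, set $d_\alpha=0$ at all times $k\ge k_0+jn_0$, and declare these samples inactive. By induction on $j$, a layer at distance $j$ from $\ell$ rests from time $k_0+jn_0$ on. Thus both ends of the newly inactive samples vanish. Parts (a)--(c) persist, and (d) holds with $k_\star=k_0+Ln_0$.
\end{proof}

We now restore the scaffoldings. The first consequence is a global form of incremental controllability.

\begin{prop}[Steering]\label{prop:steer}
Let $\sigma>\rho_c$ and $N\ge1$. There is a globally Lipschitz map that takes $\varepsilon\in\R^n$ and arbitrary pairs $(\bar x_t,\bar u_t)$, $0\le t<N$, to corrections $\delta x_0,\dots,\delta x_N$ and $\delta u_0,\dots,\delta u_{N-1}$ with $\delta x_0=\varepsilon$ and
\begin{gather}
\delta x_{t+1}=f(\bar x_t+\delta x_t,\bar u_t+\delta u_t)-f(\bar x_t,\bar u_t),\label{eq:incr}\\
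|\delta x_t|,\ |\delta u_t|\le\poly\sigma^t|\varepsilon|.\label{eq:decay}
\end{gather}
The exponent does not depend on $N$. If $\rho_c=0$ and $N\ge k_\star$, then $\delta x_N=0$.
\end{prop}

\begin{proof}
Let $\bar v^i_t,\bar w^i_t$ be the layer signals generated by the state $\bar x_t$ and the input $\bar u_t$. Put $\bar w^0_t=\bar u_t$. The maps
\[
\Sc_{i,t}(w)=\Sc_i(\bar w^i_t+w)-\Sc_i(\bar w^i_t)
\]
are $\kappa$-bi-Lipschitz and fix $0$. For an active $\alpha=(i,t)$ with $t<N$, let $\Phi_\alpha=\Sc_{i,t}$ if the source is $w^i_t$, and $\Phi_\alpha=\Sc_{i,t}^{-1}$ otherwise. For $d$ supported on these samples, consider the equations
\begin{equation}\label{eq:fp}
d_\alpha=\Phi_\alpha\big(b_\alpha(\varepsilon,d)\big).
\end{equation}
By linearity and Lemma~\ref{lem:key}(b), the right side is a contraction of ratio $\frac12$ in $|\cdot|_\omega$. Its fixed point satisfies $|d|_\omega\le\frac12(|\varepsilon|+|d|_\omega)$, so $|d|_\omega\le|\varepsilon|$.

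Let $\tau$ be the trajectory associated with $(\varepsilon,d)$. For $t<N$ it satisfies $v^{i+1}_t=\Sc_{i,t}(w^i_t)$. At active samples this is \eqref{eq:fp}, and at inactive samples both sides are zero. Let $\delta x_t$ be the state of $\tau$, and put $\delta u_t=\Sc_{0,t}^{-1}(v^1_t)$. By induction on $i$, the pair $(\bar x_t+\delta x_t,\bar u_t+\delta u_t)$ generates the signals $\bar v^i_t+v^i_t$ and $\bar w^i_t+w^i_t$. This proves \eqref{eq:incr}. Parts (c) and (d) of the lemma give \eqref{eq:decay} and the last claim.

Finally, $\Sc_{i,t}(w)$ and $\Sc_{i,t}^{-1}(w)=\Sc_i^{-1}(\Sc_i(\bar w^i_t)+w)-\bar w^i_t$ are globally Lipschitz in $(w,\bar w^i_t)$. So the contraction is Lipschitz in its parameters, uniformly in $d$. Its fixed point, and hence the corrections, are globally Lipschitz in those parameters.
\end{proof}

The dual cascade gives the corresponding form of observability.

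\begin{prop}[Reconstruction]\label{prop:rec}
Let $\sigma>\rho_o$ and $N\ge1$. There is a map $\Psi$, defined on all tuples $\mathcal D=(x_0,u_0,\dots,u_{N-1},y_0,\dots,y_{N-1})$, such that $\Psi(\mathcal D)=x_N$ whenever $\mathcal D$ comes from an undisturbed trajectory. For any two tuples, with $\Delta$ denoting differences,
\begin{multline}\label{eq:psi}
|\Delta\Psi|\le\poly\Big(\sigma^N|\Delta x_0|\\
+\sum_{k<N}\sigma^{N-1-k}\big(|\Delta u_k|+|\Delta y_k|\big)\Big).
\end{multline}
The exponent does not depend on $N$. If $\rho_o=0$ and $N$ is at least the time $k_\star$ of the dual cascade, then $\Psi$ does not depend on $x_0$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:key} to the dual cascade, with $d$ supported on the active samples at times $t<N$. Throughout, $k=N-1-t$. Each tuple $\mathcal D$ defines a linear functional of $(\tilde x_0,d)$,
\[
F_{\mathcal D}=\tilde x_N^\T x_0+\sum_{t<N}\big((\tilde w^1_t)^\T\Sc_0(u_k)-(\tilde v^L_t)^\T\Sc_L^{-1}(y_k)\big).
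\]

Suppose first that $\mathcal D$ comes from a trajectory, and sum \eqref{eq:green} over $t<N$. The left side telescopes to $\tilde x_0^\T x_N-\tilde x_N^\T x_0$. On the right, the sample $\alpha=(i,t)$ contributes
\[
(\tilde w^{i+1}_t)^\T v^{i+1}_k-(\tilde v^i_t)^\T w^i_k.
\]
This is zero if $\alpha$ is inactive. If $\alpha$ is active, it equals $b_\alpha^\T\Phi_\alpha(q_\alpha)-d_\alpha^\T q_\alpha$, with the following definitions.
\begin{itemize}
\item If the source is $\tilde w^{i+1}_t$, put $q_\alpha=w^i_k$ and $\Phi_\alpha=\Sc_i$.
\item If the source is $\tilde v^i_t$, put $q_\alpha=-v^{i+1}_k$ and $\Phi_\alpha(q)=-\Sc_i^{-1}(-q)$.
\end{itemize}
Thus, for all $(\tilde x_0,d)$,
\begin{equation}\label{eq:weak}
\tilde x_0^\T x_N+\langle d,q\rangle
=F_{\mathcal D}(\tilde x_0,d)+\langle b(\tilde x_0,d),\Phi(q)\rangle,
\end{equation}
where the pairings run over the active samples with $t<N$.

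Now let $\mathcal D$ be arbitrary, and read \eqref{eq:weak} as an equation for $(x_N,q)$. By linearity, it is enough to impose it for $\tilde x_0=0$ and for $d=0$. The first choice is a fixed-point equation for $q$. The norm dual to $|\cdot|_\omega$ is $|q|_*=\sum_\alpha\omega_\alpha|q_\alpha|$, and Lemma~\ref{lem:key}(b) gives
\begin{equation}\label{eq:dualcontr}
|\langle b,\Phi(q)-\Phi(q')\rangle|\le\tfrac12(|\tilde x_0|+|d|_\omega)\,|q-q'|_*.
\end{equation}
So this equation is a contraction of ratio $\frac12$ in $|\cdot|_*$, and it determines $q$. The choice $d=0$ then determines $x_N$, which we call $\Psi(\mathcal D)$. By uniqueness, $\Psi$ returns the true state on trajectories.

For two tuples, Lemma~\ref{lem:key}(c) gives $|\Delta F(\tilde x_0,d)|\le E(|\tilde x_0|+|d|_\omega)$, where $E$ has the form of the right side of \eqref{eq:psi}. By \eqref{eq:weak} and \eqref{eq:dualcontr}, both $|\Delta q|_*$ and $|\Delta\Psi|$ are at most $E+\frac12|\Delta q|_*$. Hence $|\Delta\Psi|\le2E$. In the last case of the statement, $\tilde x_N=0$ by Lemma~\ref{lem:key}(d), so $F_{\mathcal D}$ does not involve $x_0$.
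\end{proof}

Both maps are defined by fixed points whose iterations halve the error at each step. One step applies a precomputed linear map and evaluates at most $(L-1)N$ scaffoldings or inverse scaffoldings.

\subsection{State feedback controller}

Let $\rho_c<\rho<1$, and fix $\sigma\in(\rho_c,\rho)$. Take $N=\lceil c\log\kappa\rceil\ge2$, with the constant $c$ so large that \eqref{eq:decay} implies
\begin{equation}\label{eq:half}
|\delta x_N|\le\tfrac12\rho^N|\varepsilon|,
\end{equation}
and that $N\ge k_\star$ if $\rho_c=0$.

At the start of step $k$, the controller holds a \emph{plan} $(\bar x_t,\bar u_t)_{t\ge k}$ that equals the reference for $t\ge k+N-1$. Its state consists of the other $N-1$ pairs. By default, the initial plan is the reference. Given $x_k$, it proceeds as follows.
\begin{enumerate}
\item It forms the innovation $\varepsilon_k=x_k-\bar x_k$.
\item It applies Proposition~\ref{prop:steer} to $\varepsilon_k$ and the pairs at times $k,\dots,k+N-1$, obtaining $\delta x^{(k)}$ and $\delta u^{(k)}$.
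\item It adds $(\delta x^{(k)}_t,\delta u^{(k)}_t)$ to the pair at time $k+t$, for $0\le t<N$.
\item It applies the updated $\bar u_k$ as the input $u_k$.
\end{enumerate}
This is a time-invariant, globally Lipschitz system, driven by $x_k$ and by $N$ consecutive samples of the reference.

\begin{thm}[State-feedback controller]\label{thm:fb}
Let $\rho_c<\rho<1$, and let $\pi_0$ be the $\|\cdot\|_\rho$-distance from the initial plan to the reference. For every reference, initial state and disturbance,
\begin{multline*}
\|x-x^\star\|_\rho+\|u-u^\star\|_\rho+\|\varepsilon\|_\rho\\
\le\poly\big(|x_0-x^\star_0|+\pi_0+\|\xi\|_\rho\big).
\end{multline*}
If $\rho_c=0$, $\pi_0=0$ and $\xi_k=0$ for $k\ge K$, then $(x_k,u_k)=(x^\star_k,u^\star_k)$ for $k\ge K+N$.
\end{thm}

\begin{proof}
Call $e_t=f(\bar x_t,\bar u_t)-\bar x_{t+1}$ the defect of the plan at time $t$. By \eqref{eq:incr}, the update at step $k$ leaves $e_k,\dots,e_{k+N-2}$ unchanged. It changes $e_{k+N-1}$ from $0$ to $\delta x^{(k)}_N$, and later defects remain zero. After the update, $(\bar x_k,\bar u_k)=(x_k,u_k)$, so $\varepsilon_{k+1}=\xi_k+e_k$. Therefore
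\begin{align*}
\varepsilon_k&=\xi_{k-1}+e^0_{k-1}&&(1\le k<N),\\
\varepsilon_{k+N}&=\xi_{k+N-1}+\delta x^{(k)}_N&&(k\ge0),
\end{align*}
where $e^0$ is the defect of the initial plan.

We have $\|e^0\|_\rho\le\poly\pi_0$ and $|\varepsilon_0|\le|x_0-x^\star_0|+\pi_0$. Use \eqref{eq:half}, sum with weights $\rho^{-k}$ over a finite range, and let the range grow. This gives
\[
\|\varepsilon\|_\rho\le2|\varepsilon_0|+2\rho^{-1}\big(\|e^0\|_\rho+\|\xi\|_\rho\big).
\]
The pair $(x_k,u_k)$ is the entry of the initial plan at time $k$ plus the corrections $(\delta x^{(k-t)}_t,\delta u^{(k-t)}_t)$, for $0\le t\le\min\{k,N-1\}$. By \eqref{eq:decay}, the sum of the corrections has $\|\cdot\|_\rho$-norm at most $\poly(1-\sigma/\rho)^{-1}\|\varepsilon\|_\rho$. This proves the estimate.

In the last case all defects vanish. Then $\varepsilon_k=0$ for $k>K$, and no correction reaches time $K+N$.
\end{proof}

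\subsection{Observer design}

Let $\rho_o<\rho<1$, and fix $\sigma\in(\rho_o,\rho)$. Take $N=\lceil c\log\kappa\rceil$, with $c$ so large that the coefficient of $|\Delta x_0|$ in \eqref{eq:psi} is at most $\frac12\rho^N$, and that $\Psi$ does not depend on $x_0$ if $\rho_o=0$. For $k\ge N$, define
\begin{equation}\label{eq:obs}
\hat x_k=\Psi(\hat x_{k-N},u_{k-N},\dots,u_{k-1},y_{k-N},\dots,y_{k-1}).
\end{equation}
By default, $\hat x_0$ is arbitrary, and $\hat x_1,\dots,\hat x_{N-1}$ are generated by $\hat x_{k+1}=f(\hat x_k,u_k)$.

\begin{thm}[State observer]\label{thm:obs}
Let $\rho_o<\rho<1$. For every solution of \eqref{eq:plant} and arbitrary $\hat x_0,\dots,\hat x_{N-1}$,
\[
\|\hat x-x\|_\rho\le\poly\Big(\max_{k<N}|\hat x_k-x_k|+\|\xi\|_\rho+\|\eta\|_\rho\Big).
\]
With the default start, the maximum can be replaced by $|\hat x_0-x_0|$. If $\rho_o=0$ and $\xi=\eta=0$, then $\hat x_k=x_k$ for $k\ge N$.
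\end{thm}

\begin{proof}
Compare two runs of the model with the same input over $N$ steps. Each layer amplifies differences in its initial state, input and disturbance by at most $c_2^N=\poly$, for a constant $c_2$. Each scaffolding amplifies differences by at most $\kappa$. By induction over the $L$ layers, the states and the noise-free outputs differ by at most
\begin{equation}\label{eq:growth}
\poly\Big(|\Delta x_0|+\sum_{t<N}|\Delta\xi_t|\Big).
\end{equation}

For $k\ge N$, consider the undisturbed run that starts from $x_{k-N}$ with the actual inputs. The map $\Psi$ is exact on this run. Hence \eqref{eq:psi} and \eqref{eq:growth} give
\begin{multline*}
|\hat x_k-x_k|\le\tfrac12\rho^N|\hat x_{k-N}-x_{k-N}|\\
+\poly\sum_{t=k-N}^{k-1}\big(|\xi_t|+|\eta_t|\big).
\end{multline*}
Sum with weights $\rho^{-k}$ as before, and use $N\rho^{-N}\le\poly$. This proves the estimate. For the default start, apply \eqref{eq:growth} to the first $N$ steps. The last claim follows from the last claim of Proposition~\ref{prop:rec}.
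\end{proof}

\subsection{Separation principle for deep SSMs}

Neither design uses the other. For simplicity, we give them the same horizon $N=O(\log\kappa)$.

\begin{thm}[Separation principle]\label{thm:sep}
Consider an SSM of any depth that satisfies the standing assumptions, and let $\rho_\star<\rho<1$. Drive the controller of Theorem~\ref{thm:fb} by the estimate of Theorem~\ref{thm:obs}, both with their default starts.
\begin{enumerate}
\item[(i)] For every reference and all $x_0$, $\hat x_0$, $\xi$, $\eta$ and $k$,
\begin{multline*}
|x_k-x^\star_k|+|u_k-u^\star_k|+|\hat x_k-x_k|\\
\le\poly\rho^k\big(|x_0-x^\star_0|+|\hat x_0-x_0|\big)\\
+\poly\sum_{t<k}\rho^{k-t}\big(|\xi_t|+|\eta_t|\big).
\end{multline*}
\item[(ii)] If $\rho_\star=0$ and $\xi=\eta=0$, the left side is zero for all $k\ge2N$.
\item[(iii)] Let the reference be constant and $\xi=\eta=0$. Instead of the default starts, run the controller and \eqref{eq:obs} from arbitrary memory contents. Then the loop is an autonomous, globally Lipschitz system, and the reference defines an equilibrium that is globally exponentially stable at rate $\rho$.
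\end{enumerate}
\end{thm}

\begin{proof}
The estimate $\hat x_k$ uses only earlier data, so the loop is well posed. The sequence seen by the controller satisfies $\hat x_{k+1}=f(\hat x_k,u_k)+\hat\xi_k$, where
\[
\hat\xi_k=\xi_k+(\hat x_{k+1}-x_{k+1})+f(x_k,u_k)-f(\hat x_k,u_k).
\]
Thus $\|\hat\xi\|_\rho\le\|\xi\|_\rho+\poly\|\hat x-x\|_\rho$. Theorem~\ref{thm:obs} bounds $\|\hat x-x\|_\rho$ whatever the input is, and Theorem~\ref{thm:fb} applies to $(\hat x,\hat\xi)$. Together they give
\begin{multline*}
\|x-x^\star\|_\rho+\|u-u^\star\|_\rho+\|\hat x-x\|_\rho\\
\le\poly\big(|x_0-x^\star_0|+|\hat x_0-x_0|+\|\xi\|_\rho+\|\eta\|_\rho\big).
\end{multline*}
Setting $\xi_t$ and $\eta_t$ to zero for $t\ge k$ does not change $x_k$, $u_k$ or $\hat x_k$. Keeping only the $k$th term on the left proves (i).

In case (ii), $\hat x_k=x_k$ and $\hat\xi_k=0$ for $k\ge N$. Apply the last claim of Theorem~\ref{thm:fb} with $K=N$.

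In case (iii), every map in the loop is globally Lipschitz and independent of time. The reference gives an equilibrium, because $\Psi$ is exact and a zero innovation produces no correction. By Lipschitz continuity, the deviations during the first $N$ steps are bounded by a multiple, depending on $\kappa$, of the initial distance to this equilibrium. Theorems~\ref{thm:fb} and~\ref{thm:obs} allow arbitrary starts. The argument above therefore bounds $\varepsilon_k$ and the deviations of $x_k$, $\hat x_k$, $u_k$ and $y_k$ by a multiple of $\rho^k$ times that distance. For $k\ge N$, the deviation of the stored variables is bounded by a multiple of the last $N$ values of these quantities.
\end{proof}

\subsection{Optimality of the rate}

Fix a reference, and let $\xi=\eta=0$. An \emph{output feedback} is any sequence of maps $(y_0,\dots,y_k)\mapsto u_k$ for which the loop has a unique solution. It may be discontinuous and may depend on the whole reference. It \emph{attains the rate} $\rho>0$ if there is a number $M$ such that
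\begin{equation}\label{eq:attain}
|x_k-x^\star_k|+|u_k-u^\star_k|\le M\rho^k|x_0-x^\star_0|
\end{equation}
for all $k$ and all $x_0$ near $x^\star_0$. Theorem~\ref{thm:sep} with $\hat x_0=x^\star_0$ gives this bound globally.

\begin{defn}
Consider an observation resonance between a pole $\lambda$ of layer $i$ and a column zero $\zeta$ of layer $j>i$. A \emph{direction} of $\lambda$ is a vector $C_i\chi$ with $A_i\chi=\lambda\chi$ and $\chi\ne0$. A direction of $\zeta$ is the input part $a$ of a nonzero vector $(\chi',a)\in\ker R_j(\zeta)$. The resonance is \emph{regular} if each of $\lambda$ and $\zeta$ either is real or has a direction with linearly independent real and imaginary parts. A control resonance is regular if it is a regular observation resonance of the dual cascade.
\end{defn}

Directions are nonzero, by observability. In dimension at least two, almost every complex vector has independent real and imaginary parts.

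\begin{thm}[Converse]\label{thm:conv}
Suppose that $m_1,\dots,m_{L-1}\ge2$ and that there is a regular resonance of modulus $r>0$. Then there are smooth bi-Lipschitz scaffoldings that fix the origin, and a reference, for which no output feedback attains any rate $\rho<r$.
\end{thm}

\begin{proof}
Write $G_l$ for the transfer matrix of layer $l$. Call a positive multiple of a rotation matrix a \emph{similarity}. In dimension at least two, a similarity can take any nonzero vector to any other.

\emph{Step 1: a hidden mode under time-varying linear links.}
Suppose first that the resonance is an observation resonance. Among the regular ones of modulus $r$, choose one with $j-i$ minimal. Define an uncoupled trajectory on $\Z$ as follows, choosing real vectors when $\lambda$ or $\zeta$ is real.

In layer $i$, take $x^i_k=\operatorname{Re}(\lambda^k\chi)$ and $v^i_k=0$. In layer $j$, take $(x^j_k,v^j_k)=\operatorname{Re}(\zeta^k(\chi',a))$, so that $w^j_k=0$. By regularity, the vectors can be chosen so that $|w^i_k|\asymp r^k$ and $|v^j_k|\asymp r^k$.

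For $i<l<j$, the real number $r$ is neither a pole nor a column zero of layer $l$. Otherwise there would be a regular resonance between closer layers. So $G_l(r)$ is defined and injective, and layer $l$ has a trajectory proportional to $r^k$ with nonzero input and output. Let all remaining layers rest.

On each link, either both ends vanish or both have size $\asymp r^k$. Hence there are similarities $J^l_k$, with $|J^l_k|\asymp1$, such that this trajectory satisfies
\begin{equation}\label{eq:ltv}
v^{l+1}_k=J^l_kw^l_k\qquad(1\le l<L).
\end{equation}
It has $v^1=0$, $w^L=0$ and $|x_k|\asymp r^k$.

For a control resonance, apply this construction to the dual cascade. We obtain $\tilde v^l_t=\tilde J^l_t\tilde w^{l+1}_t$, $\tilde v^L=0$, $\tilde w^1=0$ and $|\tilde x_t|\asymp r^t$. Put $J^l_k=(\tilde J^l_{-1-k})^\T$. By \eqref{eq:green} with $t=-1-k$, every solution of \eqref{eq:layer} and \eqref{eq:ltv}, under any input, satisfies
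\begin{equation}\label{eq:invariant}
\tilde x_{-k}^\T x_k=\tilde x_0^\T x_0.
\end{equation}

\emph{Step 2: static scaffoldings.}
No $G_l$ vanishes identically, since the layers are minimal and $n_l\ge1$. Choose a real $\theta>\max\{2,r\}$ that is not a pole, and real vectors $a_l$, such that $a_l'=G_l(\theta)a_l\ne0$ for all $l$. For $l<L$, choose a similarity $H_l$ with $H_la_l'=a_{l+1}$. Every rotation is the exponential of a skew-symmetric matrix of norm at most $\pi$. Hence $H_l^{-1}J^l_k=\exp X^l_k$, with real and uniformly bounded $X^l_k$.

Let $\varphi$ be a smooth function equal to $1$ on $[0,\frac18]$ and to $0$ on $[\frac14,\infty)$. Consider the vector field
\[
w\mapsto\sum_{k\ge0}\varphi\Big(\frac{|w-\theta^ka_l'|}{\theta^k|a_l'|}\Big)\,X^l_k\,(w-\theta^ka_l').
\]
The supports of its terms are disjoint, locally finite, and avoid the origin. The field is smooth and has a bounded derivative. Its time-one flow $\psi_l$ is therefore smooth and bi-Lipschitz, and fixes the origin.

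Put $\Sc_l=H_l\psi_l$, and let $\Sc_0$ and $\Sc_L$ be identities. For some $\epsilon_1>0$ and all $k\ge0$,
\[
\Sc_l(\theta^ka_l'+w)=\theta^ka_{l+1}+J^l_kw\qquad\text{if }|w|\le\epsilon_1\theta^k.
\]
So the input $u^\star_k=\theta^ka_1$ and the layer states $\theta^k(\theta I-A_l)^{-1}B_la_l$ form a reference. By induction over the layers, there is $\epsilon_2>0$ with the following property. At every time $k$ with
\begin{equation}\label{eq:tube}
|x_k-x^\star_k|+|u_k-u^\star_k|\le\epsilon_2\theta^k,
\end{equation}
the deviations from the reference obey \eqref{eq:layer} and \eqref{eq:ltv} exactly.

\emph{Step 3: contradiction.}
Suppose that \eqref{eq:attain} holds with $\rho<r$. Taking $x_0=x^\star_0$ shows that the feedback answers the reference output with $u^\star$.

In the observation case, add a small multiple of the trajectory of Step 1 to the reference. Since $r<\theta$, the result satisfies \eqref{eq:tube} at all times, so it is a trajectory of the SSM. It has the same input and output as the reference, and is therefore the closed-loop solution from its initial state. Its state error is of order $r^k$, which contradicts \eqref{eq:attain}.

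In the control case, take $x_0=x^\star_0+\epsilon\tilde x_0$ with $\epsilon>0$ small. Then \eqref{eq:attain} implies \eqref{eq:tube} at all times. By \eqref{eq:invariant},
\[
\epsilon|\tilde x_0|^2=\tilde x_{-k}^\T(x_k-x^\star_k).
\]
The right side is at most a multiple of $(\rho/r)^k$ and tends to zero, a contradiction.
\end{proof}

Theorems~\ref{thm:sep} and~\ref{thm:conv} combine into an exact criterion.

\begin{cor}
Let $m_1,\dots,m_{L-1}\ge2$. If $\rho_\star>0$, assume that some resonance of modulus $\rho_\star$ is regular. Then a rate below one is attainable for every choice of bi-Lipschitz scaffoldings and every reference if and only if $\rho_\star<1$. In that case, $\rho_\star$ is the infimum of the rates that are always attainable.
\end{cor}

Even without these hypotheses, the locations of the poles and zeros alone cannot give a better bound. Replace each layer by two parallel copies. The poles and zeros are unchanged, and all widths are at least two. Each direction $a$ yields a direction $(a,\mathrm ia)$, whose real and imaginary parts are orthogonal and nonzero. Every resonance thus becomes regular.

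\section{Examples}\label{sec:ex}

\emph{One layer:}
Consider the scalar system $x_{k+1}=ax_k+\Sc_0(u_k)$. A gain $K$ that stabilises it for all slopes in $[\mu,\nu]$, with $0<\mu<\nu$, satisfies $|a+\mu K|<1$ and $|a+\nu K|<1$. Eliminating $K$ gives
\[
|a|<\frac{\nu+\mu}{\nu-\mu}.
\]
For slopes in $[0.01,1]$, the state-feedback LMI of \cite{zakwan} is therefore infeasible once $|a|\ge1.021$. Theorem~\ref{thm:sep} applies for every $a$.

The proof in \cite{zakwan} also uses the bound $|J-\frac{\nu+\mu}2I|\le\frac{\nu-\mu}2$ on the Jacobians $J$. This does not follow from the bi-Lipschitz property and has to be added as a hypothesis there. For instance, if $a=2$ and $\mu=\nu=1$, the LMI admits $K=-2$, but $\Sc_0(u)=-u$ gives $x_{k+1}=4x_k$. Our results do not need this bound.

\smallskip
\emph{Cancellation at an equilibrium:}
The reference in the proof of Theorem~\ref{thm:conv} is unbounded, but the obstruction can also occur at the origin. Identify $\R^2$ with $\mathbb C$, and take
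\begin{gather*}
x^1_{k+1}=2\mathrm i\,x^1_k+u_k,\qquad v^2_k=\Sc_1(x^1_k),\\
x^2_{k+1}=v^2_k,\qquad y_k=v^2_k-2x^2_k.
\end{gather*}
The first layer has poles $\pm2\mathrm i$, and the second has its zeros at $2$. No pole equals a zero, so the cascade is minimal for every invertible linear $\Sc_1$. Now use the classical logarithmic spiral map
\[
\Sc_1(w)=w\exp\big(-\mathrm i\tfrac\pi2\log_2|w|\big),\qquad\Sc_1(0)=0.
\]
This map and its inverse have Lipschitz constant at most $1+\pi/(2\ln2)$, and $\Sc_1(2\mathrm iw)=2\Sc_1(w)$. For every $w\ne0$, the states $x^1_k=(2\mathrm i)^kw$ and $x^2_k=2^{k-1}\Sc_1(w)$ diverge, while $u_k=y_k=0$. Hence no output feedback that leaves the origin at rest can stabilise it.

\smallskip
\emph{The cost of a large $\kappa$:}
Take the scalar layers
\begin{align*}
(A_1,B_1,C_1,D_1)&=(0,1,-4,1),\\
(A_2,B_2,C_2,D_2)&=(2,1,1,0).
\end{align*}
Join them by the leaky ReLU $\Sc_1(w)=\max\{w,w/\kappa\}$, and let $\Sc_0$ and $\Sc_2$ be identities. The poles are $0$ and $2$, and the only zero is $4$, so $\rho_\star=0$. Under any input,
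\[
x^1_{k+1}=4x^1_k+w^1_k,\qquad x^2_{k+1}=2x^2_k+\Sc_1(w^1_k).
\]
Put $V_k=2^{1-k}x^2_k-4^{1-k}x^1_k$. As long as $2^k\le\kappa$,
\[
V_{k+1}-V_k=2^{-k}\big(\Sc_1(w^1_k)-2^{-k}w^1_k\big)\ge0.
\]
Starting from $x_0=(0,1)$, we get $V_k\ge2$, and hence $|x_k|\ge2^k/\sqrt2$, for $1\le k\le1+\log_2\kappa$. Every controller therefore has overshoot at least $\kappa/\sqrt2$ and needs more than $\log_2\kappa$ steps to reach the origin, even if it knows the state. So the factor $\poly$ in Theorem~\ref{thm:sep}(i) cannot be made subpolynomial, and the settling time in (ii) has the optimal order.

\section{Conclusions}\label{sec:con}

For deep SSMs with minimal layers and known, square, bi-Lipschitz scaffoldings, output-feedback tracking at any rate $\rho\in(\rho_\star,1)$ is guaranteed by comparing pole and zero moduli across layers. The size of the nonlinearity affects only the memory and preview, which grow logarithmically, and the gains, which grow polynomially. The bound $\rho_\star$ is exact for inner widths at least two and a regular critical resonance. For scalar links and for irregular resonances, we have proved only sufficiency. Scaffoldings that change dimension, and skip connections around a whole layer and its nonlinearity, remain to be treated.

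\begin{thebibliography}{99}

\bibitem{orvieto}
A.~Orvieto, S.~L. Smith, A.~Gu, A.~Fernando, C.~Gulcehre, R.~Pascanu, and S.~De, ``Resurrecting recurrent neural networks for long sequences,'' in \emph{Proc. ICML}, 2023, pp.~26670--26698.

\bibitem{zakwan}
M.~Zakwan, V.~Gupta, A.~Karimi, E.~C. Balta, and G.~Ferrari-Trecate, ``Controller design for structured state-space models via contraction theory,'' arXiv:2604.07069, 2026.

\bibitem{bonassi}
F.~Bonassi, C.~Andersson, P.~Mattsson, and T.~B. Sch\"on, ``Structured state-space models are deep Wiener models,'' \emph{IFAC-PapersOnLine}, vol.~58, no.~15, pp.~247--252, 2024.

\bibitem{manchester}
I.~R. Manchester and J.-J.~E. Slotine, ``Output-feedback control of nonlinear systems using control contraction metrics and convex optimization,'' in \emph{Proc. Australian Control Conference}, 2014.

\bibitem{gokhale}
A.~Gokhale, A.~V. Proskurnikov, Y.~Kawano, and F.~Bullo, ``A nonlinear separation principle via contraction theory: Applications to neural networks, control, and learning,'' arXiv:2604.15238, 2026.

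\bibitem{l2ru}
M.~Zakwan, L.~Massai, E.~C. Balta, and G.~Ferrari-Trecate, ``Free parametrization of $L_2$-bounded structured state-space controllers for nonlinear control with stability guarantees,'' arXiv:2606.11049, 2026.

\bibitem{bilipren}
Y.~Zhang, R.~Wang, and I.~R. Manchester, ``Robustly invertible nonlinear dynamics and the BiLipREN: From inversion-based control to generative trajectory modelling,'' arXiv:2607.10026, 2026.

\bibitem{chen}
C.-T. Chen and C.~A. Desoer, ``Controllability and observability of composite systems,'' \emph{IEEE Trans. Automat. Control}, vol.~12, 1967.

\bibitem{nesic98}
D.~Ne\v{s}i\'c, ``A note on observability tests for general polynomial and simple Wiener--Hammerstein systems,'' \emph{Systems Control Lett.}, vol.~35, pp.~219--227, 1998.

\bibitem{nesic99}
D.~Ne\v{s}i\'c, ``Controllability for a class of simple Wiener--Hammerstein systems,'' \emph{Systems Control Lett.}, vol.~36, pp.~51--59, 1999.

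\bibitem{nesicbastin}
D.~Ne\v{s}i\'c and G.~Bastin, ``Stabilizability and dead-beat controllers for two classes of Wiener--Hammerstein models,'' \emph{IEEE Trans. Automat. Control}, vol.~44, no.~11, pp.~2068--2071, 1999.

\bibitem{sandwich}
X.~Wang, A.~A. Stoorvogel, A.~Saberi, H.~F. Grip, S.~Roy, and P.~Sannuti, ``Stabilization of a class of sandwich nonlinear systems via state feedback,'' in \emph{Proc. IEEE CDC}, 2009.

\bibitem{devasia}
S.~Devasia, D.~Chen, and B.~Paden, ``Nonlinear inversion-based output tracking,'' \emph{IEEE Trans. Automat. Control}, vol.~41, no.~7, pp.~930--942, 1996.

\bibitem{ho}
D.~Ho, ``A system level approach to discrete-time nonlinear systems,'' arXiv:2004.08004, 2020.

\bibitem{moraal}
P.~E. Moraal and J.~W. Grizzle, ``Observer design for nonlinear systems with discrete-time measurements,'' \emph{IEEE Trans. Automat. Control}, vol.~40, no.~3, pp.~395--404, 1995.

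\end{thebibliography}

\end{document}
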